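# Where the sample Markowitz frontier becomes dominated: An area criterion for normal scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio maximizing $\mu-\lambda\sigma$ is known to be efficient under second degree stochastic dominance if all its outcomes lie below $\mu+\sigma/\lambda$. This paper determines how much of the distribution may lie above that point when the data are $T$ independent normal scenarios for $n$ assets, short sales are allowed, and $\log^2T\le n\le T/\log^3T$. The deciding quantity is the area of the dispersion space to the right of $\mu+\sigma/\lambda$ in the Outcome–Risk diagram. With probability tending to one, simultaneously along the whole frontier, in-sample efficiency is lost when this area passes $(1+o(1))\kappa\sigma^2/n^2$. Here $\kappa=192\sqrt3\,\pi v^3\approx19.13$, and $v$ is the variance of Chernoff's distribution. The critical trade-off coefficient is consequently asymptotic to $(2\log\min\{n^2,T\})^{-1/2}$.

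*Keywords:* Portfolio optimization; Stochastic dominance; Mean-risk model; Isotonic regression

## 1. Introduction

Portfolios are commonly selected from a table of past returns whose rows are treated as equally likely scenarios. The Markowitz model reduces such a table to a frontier of portfolios $X_\lambda$, each maximizing $\mu-\lambda\sigma$ for some trade-off coefficient $\lambda$. Second degree stochastic dominance (SSD) uses the whole table, and it may reject some of these portfolios. Our aim is to find out which ones.

Ogryczak and Ruszczyński (1999, Corollary 11) proved that $X_\lambda$ is SSD efficient for $\lambda<1/h$ if standardized outcomes never exceed $h$. They used this to explain why, in the experiments of Porter and Gaumnitz (1972), SSD removed mainly the low variance end of the frontier. It is in fact enough that the outcomes of $X_\lambda$ itself lie below $\mu+\sigma/\lambda$. This condition takes no account of the number of assets, although a dominating portfolio has to be built from them. How much may it be violated before a dominating portfolio exists?

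The answer can be read from the Outcome–Risk (O–R) diagram of the same paper. This is the graph of $F_X^{(2)}(\eta)=E(\eta-X)_+$, and the region between the graph and its asymptotes is the *dispersion space*. For $X=X_\lambda$ let

$$
\mathcal A_\lambda=\frac1{\sigma_X^2}\int_{\mu_X+\sigma_X/\lambda}^{\infty}\big[F_X^{(2)}(\eta)-(\eta-\mu_X)\big]\,d\eta \tag{1}
$$

be the normalized area of the part of this space to the right of $\mu_X+\sigma_X/\lambda$. The known condition requires $\mathcal A_\lambda=0$. We consider $T$ independent normal scenarios for $n$ assets, with short sales allowed and

$$
T\to\infty,\qquad \log^2T\le n\le T/\log^3T. \tag{2}
$$

We show that for every fixed $\varepsilon\in(0,1)$, with probability tending to one, the following implications hold for all frontier portfolios at once:

$$
\begin{aligned}
n^2\mathcal A_\lambda\le(1-\varepsilon)\kappa&\ \Rightarrow\ X_\lambda\text{ is SSD efficient},\\
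n^2\mathcal A_\lambda\ge(1+\varepsilon)\kappa&\ \Rightarrow\ X_\lambda\text{ is SSD dominated}.
\end{aligned} \tag{3}
$$

The constant does not depend on the means or covariances. It is

$$
\kappa=192\sqrt3\,\pi\,v^3\approx19.13,
$$

where $v\approx0.26356$ is the variance of Chernoff's distribution, the law of $\arg\max_y\{W(y)-y^2\}$ for a two-sided Brownian motion $W$ (Groeneboom and Wellner, 2001). The resulting critical trade-off is asymptotic to $1/\sqrt{4\log n}$ for $n\le\sqrt T$, and to $1/\sqrt{2\log T}$ for $n\ge\sqrt T$. Thus the bound $1/h$ is asymptotically exact with only $\sqrt T$ assets. With fewer, the number of assets replaces the number of scenarios as the relevant parameter.

The role of the point $\mu+\sigma/\lambda$ is well known. Dybvig and Ingersoll (1982) showed that in a complete market, outcomes beyond it make mean–variance pricing incompatible with the absence of arbitrage. Maccheroni et al. (2009) and Černý (2020) studied monotone modifications of the criterion. For a given incomplete market, Dybvig and Ross (1982) characterized efficiency by monotone state prices, and Post (2003) and Kuosmanen (2004) gave linear programming tests. These results decide individual instances but do not locate a threshold. The phase transitions reviewed by Prüser et al. (2021) concern degeneracy of the sample optimum and occur for $n$ proportional to $T$. We know of no earlier result giving even the order of the threshold in (3).

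Two ideas in the proof are borrowed. Gaussian widths determine when a random subspace meets a convex set (Gordon, 1988; Amelunxen et al., 2014), and localized widths are tied to constrained least squares (Chatterjee, 2014). The main work is to find the exact width of the set of state prices that arises here.

Section 2 describes the frontier and recalls the state price test. Section 3 introduces the geometric tools. Sections 4 and 5 treat small and large areas, respectively, and Section 6 proves (3) and derives the critical trade-off. The calculations on isotonic regression are in Appendix A.

## 2. Stochastic dominance and the Markowitz frontier

A vector $X\in\mathbb R^T$ is regarded as a random variable on $T$ equally likely scenarios, with mean $\mu_X$ and standard deviation $\sigma_X$. Inner products and norms are Euclidean, and a scalar added to a vector stands for a multiple of $\mathbf 1$. The relation $Y\succeq_{\rm SSD}X$ holds if and only if, for every $k$, the sum of the $k$ smallest coordinates of $Y$ is at least that of $X$ (Ogryczak and Ruszczyński, 2002).

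Let $R$ be a $T\times n$ matrix whose rows are independent draws from a nondegenerate normal distribution. Its mean and covariance may change arbitrarily with $T$. The sets of portfolio returns and of zero-cost returns are

$$
Q=\{Rw:\textstyle\sum_jw_j=1\},\qquad V=\{Rw:\sum_jw_j=0\}.
$$

We call $X\in Q$ *dominated* if $Y\succ_{\rm SSD}X$ for some $Y\in Q$, and *efficient* otherwise. Both notions refer to the scenario distribution.

Almost surely, $\mathbf 1$ and the columns of $R$ are linearly independent, and $V_0=\{Y\in V:\mu_Y=0\}$ has dimension $n-2$. Let $Y_0\in V$ be uncorrelated with $V_0$, with standard deviation 1 and mean $s>0$. Write $Y_0=s+e_2$, and write the minimum variance portfolio as $X_\infty=\mu_0+\sigma_0e_1$, with $e_1$ standardized. Since $X_\infty$ is uncorrelated with $V$, the vectors $\mathbf 1,e_1,e_2$ are orthogonal to each other and to $V_0$. Each has length $\sqrt T$.

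Every portfolio has the form $X_\infty+\tau Y_0+Y$ with $Y\in V_0$. Its mean is $\mu_0+\tau s$ and its variance is $\sigma_0^2+\tau^2+\sigma_Y^2$. Hence $\mu-\lambda\sigma$ has a maximizer $X_\lambda$ exactly when $\lambda>s$. It is unique, and its standardization is

$$
z(\vartheta)=e_1\cos\vartheta+e_2\sin\vartheta,\qquad\vartheta=\arcsin(s/\lambda). \tag{4}
$$

We include $\lambda=\infty$ in the frontier.

The law of $R$ is invariant under orthogonal maps of $\mathbb R^T$ that fix $\mathbf 1$, and these maps do not change $s$. Therefore, *given $s$, the triple $(e_1,e_2,V_0)$ is uniformly distributed*. Moreover, $s^2$ is distributed as a ratio $\chi^2_{n-1}(Ts_0^2)/\chi^2_{T-n+1}$ of independent variables, where $s_0$ is the population analogue of $s$ (Kan and Smith, 2008). Under (2) this gives $s^2=(1+o_P(1))(s_0^2+n/T)$. In particular, with probability tending to one,

$$
s\ge\tfrac12\sqrt{n/T}. \tag{5}
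$$

A *kernel* for a vector $z$ is a nonzero vector $m\ge0$, orthogonal to $V$, such that some numbering of the scenarios makes $z$ nondecreasing and $m$ nonincreasing. The next proposition is the form of the Dybvig–Ross test that we need.

**Proposition 1.** *Let $z$ be the standardization of $X=X_\lambda$. If $z$ has a strictly positive kernel, then $X$ is efficient. If $z$ has no kernel, then $X$ is dominated.*

**Proof.** Let $m>0$ be a kernel, and number the scenarios accordingly. Suppose that $Y\in Q$ and $Y\succ_{\rm SSD}X$. The sums $S_k=\sum_{i\le k}(Y_i-X_i)$ are nonnegative, and

$$
0\ge\langle m,Y-X\rangle=\sum_{k<T}(m_k-m_{k+1})S_k+m_TS_T .
$$

Hence $\mu_Y=\mu_X$. Strict dominance with equal means implies $\sigma_Y<\sigma_X$, which contradicts the optimality of $X$.

Conversely, let $X$ be efficient. The convex set $\{Y:Y\succeq_{\rm SSD}X\}$ has interior points, and they dominate $X$ strictly, so they are not in $Q$. By separation, there is $m\ne0$ with $\langle m,Y\rangle\ge\langle m,X'\rangle$ for all $Y\succeq_{\rm SSD}X$ and $X'\in Q$. Since $Q=X+V$, we have $m\perp V$. Increasing one coordinate of $X$ shows that $m\ge0$. Interchanging two coordinates shows that $X_i<X_j$ implies $m_i\ge m_j$. Thus $m$ is a kernel. □

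## 3. The area and monotone corrections

For a standardized vector $z$ put

$$
A_z(b)=\frac1{2T}\,\|(z-b)_+\|^2 .
$$

By formula (13) of Ogryczak and Ruszczyński (1999), $\mathcal A_\lambda=A_z(1/\lambda)$ for $z$ given by (4). The vector $1/\lambda-z$ is correctly ordered and orthogonal to $V$, and the area measures its negative part. We shall look for a correction $d$ such that $1/\lambda-z-d$ is a kernel.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. We call a standardized vector $z$ *regular* if, after sorting, $z=(\xi-\alpha_0)/\alpha_1$, where $\xi$ is strictly increasing,

$$
|\alpha_0|+|\alpha_1-1|\le T^{-1/3},\qquad\max_i|\xi_i|\le5\sqrt{\log T},
$$

and the numbers $U_i=\Phi(\xi_i)$, $U_0=0$, $U_{T+1}=1$ satisfy

$$
|T(U_j-U_i)-(j-i)|\le C_0\big(\sqrt{(j-i)\log T}+\log T\big)\quad\text{for all }i<j. \tag{6}
$$

For fixed $\vartheta$, the vector $z(\vartheta)$ is distributed as a standardized normal sample. In such a sample, $U_j-U_i$ has the law of the $(j-i)$th uniform order statistic. Bernstein's inequality and a union bound therefore show that $z(\vartheta)$ is regular with probability $1-O(T^{-10})$, if the absolute constant $C_0$ is large enough.

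Until the end of Section 5, $z$ is deterministic, regular and sorted. Limits are taken under (2) along arbitrary sequences of such vectors, so they are uniform in $z$. Positive constants $c,C$ may depend on $\varepsilon$ and may change from line to line.

Let $N(\eta)=\#\{i:z_i>\eta\}$. Apply (6) with $j=T+1$ to the two indices adjacent to $\eta$. For each fixed $\delta>0$ and large $T$ we obtain

$$
|N(\eta)-T\bar\Phi(\eta)|\le\delta T\bar\Phi(\eta)+C_\delta\log T\quad\text{for all }\eta\ge0. \tag{7}
$$

The same holds for the lower tail. Also, $N(6\sqrt{\log T})=0$.

For fixed $\omega>0$ define $b_\omega$ by $n^2A_z(b_\omega)=\omega$. Since $A_z(b)\ge N(b+1)/(2T)$, inequality (7) gives $b_\omega\to\infty$, and then $b_\omega^2N(b_\omega)/T\to0$. For $\omega'<\omega$ the triangle inequality yields

$$
\sqrt{2\omega}-\sqrt{2\omega'}\le n(b_{\omega'}-b_\omega)\sqrt{N(b_\omega)/T}.
$$

Consequently,

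$$
n(b_{\omega'}-b_\omega)/b_\omega\to\infty\quad\text{for fixed }0<\omega'<\omega. \tag{8}
$$

We next measure the set of corrections that preserve the ordering. For a nondecreasing $\theta\in\mathbb R^k$ let

$$
D(\theta)=\{d:\theta+d\text{ is nondecreasing}\},\qquad
\Psi(\theta)=\max_{d\in D(\theta)}\{2\langle g,d\rangle-\|d\|^2\},
$$

where $g$ is a standard normal vector. Define $\Psi^\circ(\theta)$ in the same way with the extra constraints $d_1\ge0\ge d_k$, which keep $\theta+d$ within the range of $\theta$. In both cases the maximizer $\hat d$ is the projection of $g$ on a closed convex set containing $0$. Hence $\langle g,\hat d\rangle\ge\|\hat d\|^2$, and *the maximum is at least $\|\hat d\|^2$*.

For an interval $I$, let $z_I$ be the block of coordinates of $z$ that lie in $I$. It is always paired with the corresponding block of $g$. Put

$$
t_x=\frac{(xn)^{3/2}}{\sqrt T},\qquad\gamma=3\cdot4^{2/3}v,\qquad\Gamma=\gamma\int_{\mathbb R}\varphi^{1/3}=\gamma\sqrt3\,(2\pi)^{1/3}.
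$$

**Proposition 2.** *The following limits hold in probability, uniformly for $x$ in compact subsets of $(0,\infty)$.*

P1. *For fixed $\ell>0$, $\ \Psi^\circ(t_xz_{[-\ell,\ell]})/n\to\gamma x\int_{-\ell}^{\ell}\varphi^{1/3}$.*

P2. *If $b\to\infty$, then $\Psi(t_xz_{(-\infty,b]})/n\to\Gamma x$ and $\Psi(t_xz_{(b,\infty)})/n\to0$. In particular, $\Psi(t_xz)/n\to\Gamma x$.*

The proof is in Appendix A. The constant $\kappa$ comes from balancing the gain $\Gamma xn$ against the cost of cutting $z$ at $b_\omega$. Indeed, $\kappa=2\Gamma^3/27$, and so

$$
t_x^2\|(z-b_\omega)_+\|^2=2\omega x^3n,\qquad\max_{x>0}\,(\Gamma x-2\omega x^3)=\sqrt{\kappa/\omega}. \tag{9}
$$

Finally, for a nonempty set $K\subset\mathbb R^T\setminus\{0\}$ let

$$
w(K)=E\sup_{d\in K}\frac{\langle g,d\rangle}{\|d\|}.
$$

The supremum is a 1-Lipschitz function of $g$, so it differs from $w(K)$ by $O_P(1)$. We use the inequalities of Gordon (1985, 1988), combined with Gaussian concentration. If $G$ is a $k\times T$ standard normal matrix and $\tau>0$, then each of the following holds with probability at least $1-e^{-\tau^2/2}$:

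$$
\inf_{\|y\|=1}\ \sup_{d\in K}\frac{\langle y,Gd\rangle}{\|d\|}\ge w(K)-\sqrt k-\tau, \tag{10}
$$

$$
\inf_{d\in K}\frac{\|Gd\|}{\|d\|}\ge\sqrt{k-1}-w(K)-\tau. \tag{11}
$$

## 4. Small area and efficiency

When the area is small, there is a correction orthogonal to all assets.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$ and suppose that $n^2A_z(a)\le(1-\varepsilon)\kappa$. Let $L$ be a uniformly distributed $(n-1)$-dimensional subspace of $\{\mathbf 1,z\}^\perp$. For large $T$, with probability at least $1-e^{-cn}$, there is $d\in D(z)$ orthogonal to $\mathbf 1$, $z$ and $L$ such that $z+d<a$.*

**Proof.** Let $\omega=(1-\varepsilon/2)\kappa$, $b=b_\omega$ and $b'=b_{(1-\varepsilon)\kappa}\le a$. The set

$$
K=\{d\in D(z):d\perp\mathbf 1,\ d\perp z,\ z+d<b'\}
$$

is convex and does not contain $0$. We estimate its width from below.

By (9), we can fix $x$ and $\ell$ such that

$$
\rho^2:=\gamma x\int_{-\ell}^\ell\varphi^{1/3}-2\omega x^3>1 .
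$$

Put $t=t_x$. On the block $|z_i|\le\ell$, let $td$ be the maximizer defining $\Psi^\circ(tz_{[-\ell,\ell]})$. Elsewhere let $d_i=-(z_i-b)_+$. For large $T$ we have $b>\ell$, so $z+d$ is nondecreasing and at most $b$.

The variable $t\langle g,(z-b)_+\rangle$ is centered and has variance $O(n)$. Hence P1 and (9) give

$$
2t\langle g,d\rangle-t^2\|d\|^2=(\rho^2+o_P(1))n,\qquad t^2\|d\|^2=O_P(n).
$$

By the arithmetic–geometric mean inequality, the first relation implies $\langle g,d\rangle/\|d\|\ge(\rho-o_P(1))\sqrt n$. The second says that $\|d\|/\sqrt T=O_P(1/n)$.

Write $d=p_0+p_1z+d'$ with $d'$ orthogonal to $\mathbf 1$ and $z$. Then $p_0,p_1=O_P(1/n)$. With probability tending to one, the vector

$$
z+\frac{d'}{1+p_1}=\frac{z+d-p_0}{1+p_1}
$$

is nondecreasing. It is bounded above by $b+O_P(b/n)$, so (8) shows that $d'/(1+p_1)\in K$ with probability tending to one.

The projection of $g$ on the plane spanned by $\mathbf 1$ and $z$ has length $O_P(1)$. Thus $\langle g,d'\rangle\ge\langle g,d\rangle-O_P(1)\|d\|$, while $\|d'\|\le\|d\|$. It follows that $w(K)\ge(\rho-o(1))\sqrt n$.

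Realize $L$ by projecting the rows of an $(n-1)\times T$ standard normal matrix $G$ on $\{\mathbf 1,z\}^\perp$. By (10), with probability at least $1-e^{-cn}$, every unit vector $y$ satisfies $\langle y,Gd\rangle>0$ for some $d\in K$. The convex set $GK$ then contains $0$, since otherwise it could be separated from $0$. Any $d\in K$ with $Gd=0$ has the required properties. □

## 5. Large area and dominance

For the converse we must exclude all kernels, including those whose linear part is not a multiple of $1/\lambda-z$. If $z=z(\vartheta)$ and $u=-e_1\sin\vartheta+e_2\cos\vartheta$, then

$$
V=V_0\oplus\operatorname{span}\{Y_0\},\qquad Y_0=s+z\sin\vartheta+u\cos\vartheta. \tag{12}
$$

**Proposition 4.** *Fix $\varepsilon\in(0,1)$. Let $s$ satisfy (5), let $\vartheta$ be any angle, and suppose that $n^2A_z(a)\ge(1+\varepsilon)\kappa$ for $a=(\sin\vartheta)/s$. Let $u$ be uniform on the sphere of radius $\sqrt T$ in $\{\mathbf 1,z\}^\perp$, let $V_0$ be a uniform $(n-2)$-dimensional subspace of $\{\mathbf 1,z,u\}^\perp$, and define $V$ by (12). For large $T$, uniformly in $s$ and $\vartheta$, the probability that $z$ has a kernel is at most $e^{-cn}$.*

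**Proof.** Let $\omega=(1+\varepsilon/2)\kappa$ and $b=b_\omega$. Since $a\le b_{(1+\varepsilon)\kappa}$, relation (8) gives $n(b-a)\to\infty$.

*Long corrections.* Let $t_*=t_x$ for $x=1/(5\Gamma)$, and let $r=\sqrt n/(2t_*)$. This is a constant multiple of $\sqrt T/n$. By P2, $\Psi(t_*z)\le n/4$ with probability tending to one. On this event, every $d\in D(z)$ with $\|d\|\le r$ satisfies $2t_*\langle g,d\rangle\le n/4+t_*^2r^2=n/2$. Since $D(z)$ is convex and contains $0$, rescaling longer vectors gives

$$
\langle g,d\rangle\le\tfrac12\sqrt n\,\max\{\|d\|,r\}\quad\text{for all }d\in D(z). \tag{13}
$$

*Short corrections.* Define

$$
K=\{d\in D(z):z+d\le b\ \text{ or }\ \|d\|\ge r\},\qquad J=\{i:z_i>b\}.
$$

If $z+d\le b$, then $\|d_J\|\ge\|(z-b)_+\|=\sqrt{2\omega T}/n$. In particular, $\|d\|\ge cr$ throughout $K$.

Let $d\in K$ with $\|d\|<r$, and put $t=\sqrt n/\|d\|$. Then $t=t_x$ with $x$ in a fixed compact subset of $(0,\infty)$. Fix $\delta\in(0,1)$ with $(1-\delta)\omega>\kappa$. The vector $\delta td_J$ belongs to $D(tz_{(b,\infty)})$, and therefore

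$$
2t\langle g_J,d_J\rangle-t^2\|d_J\|^2\le\delta^{-1}\Psi(tz_{(b,\infty)})-(1-\delta)t^2\|d_J\|^2 .
$$

The other coordinates contribute at most $\Psi(tz_{(-\infty,b]})$. By P2 and (9), uniformly in such $d$,

$$
2\sqrt n\,\frac{\langle g,d\rangle}{\|d\|}-n\le\big(\Gamma x-2(1-\delta)\omega x^3+o_P(1)\big)n\le\Big(\sqrt{\tfrac{\kappa}{(1-\delta)\omega}}+o_P(1)\Big)n .
$$

Together with (13), this proves that $w(K)\le(1-c)\sqrt n$ for large $T$.

*The random constraints.* Realize $u$ as $\sqrt T\,Pg/\|Pg\|$, where $P$ is the projection on $\{\mathbf 1,z\}^\perp$. The supremum of $\langle g,d\rangle/\max\{\|d\|,r\}$ over $D(z)$ is 1-Lipschitz in $g$, and by (13) its median is at most $\sqrt n/2$. We apply Gaussian concentration to this supremum at $g$ and $-g$, and to $\|Pg\|$. With probability at least $1-e^{-cn}$,

$$
|\langle u,d\rangle|\le2\sqrt n\,\max\{\|d\|,r\}\quad\text{for all }d\in D(z)\cap\{\mathbf 1,z\}^\perp. \tag{14}
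$$

Realize $V_0$ by projecting the rows of an independent $(n-2)\times T$ standard normal matrix $G$ on $\{\mathbf 1,z,u\}^\perp$. By (11) and a chi-square tail bound, with probability at least $1-e^{-cn}$,

$$
\|Gd\|\ge c\sqrt n\,\|d\|\ \text{ for all }d\in K,\qquad\|Gu\|\le2\sqrt{nT}. \tag{15}
$$

*Exclusion of kernels.* Assume (14) and (15), and suppose that $m$ is a kernel. It is nonincreasing, and it is not constant because $m\perp Y_0$ and $s>0$. Hence $\langle m,z\rangle<0$. After rescaling, we can write

$$
m=a'-z-d,\qquad d\in D(z)\cap\{\mathbf 1,z\}^\perp,\qquad z+d\le a'.
$$

The equation $\langle m,Y_0\rangle=0$ reads $Ts(a'-a)=\langle u,d\rangle\cos\vartheta$. If $\|d\|<r$, then (5) and (14) give $a'-a\le4r/\sqrt T=O(1/n)$, so that $a'\le b$. Thus $d\in K$ in all cases, and (14) implies $|\langle u,d\rangle|\le C\sqrt n\,\|d\|$.

Since $m$, $\mathbf 1$ and $z$ are orthogonal to $V_0$, so is $d$. This means that $Gd=\langle u,d\rangle Gu/T$. Hence

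$$
\|Gd\|\le C\,\frac n{\sqrt T}\,\|d\|=o(\sqrt n)\,\|d\|,
$$

which contradicts (15). □

## 6. The critical trade-off

We can now prove the main result. To pass from one portfolio to the whole frontier, we use the fact that kernels depend on a portfolio only through the order of its outcomes.

**Proposition 5.** *In the normal model of Section 2, assume (2) and fix $\varepsilon\in(0,1)$. With probability tending to one, both implications (3) hold for all $\lambda\in(s,\infty]$.*

**Proof.** Condition on a value of $s$ satisfying (5). For every angle $\vartheta$ on the circle define $z(\vartheta)$ as in (4), and put $a(\vartheta)=(\sin\vartheta)/s$ and $A(\vartheta)=A_{z(\vartheta)}(a(\vartheta))$. Call $\vartheta$ *$\varepsilon$-bad* in either of two cases:

- $n^2A(\vartheta)\le(1-\varepsilon)\kappa$ and $z(\vartheta)$ has no strictly positive kernel;
- $n^2A(\vartheta)\ge(1+\varepsilon)\kappa$ and $z(\vartheta)$ has a kernel.

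By Proposition 1, it suffices to exclude $\varepsilon$-bad angles.

Fix $\vartheta$ and condition on a regular value of $z=z(\vartheta)$. The space $L=V_0\oplus\operatorname{span}\{u\}$ is uniform in $\{\mathbf 1,z\}^\perp$, and $a(\vartheta)-z\perp V$ by (12). The correction in Proposition 3 therefore gives the strictly positive kernel $a(\vartheta)-z-d$. Proposition 4 covers the second case. Since $n\ge\log^2T$, a fixed angle is $(\varepsilon/2)$-bad with probability $O(T^{-10})$. By Markov's inequality, the set of $(\varepsilon/2)$-bad angles has measure less than $T^{-5}$ with probability tending to one.

Each pair of coordinates of $z(\vartheta)$ is tied at two opposite angles. We claim that, with probability tending to one, all these $T(T-1)$ angles are at least $T^{-5}$ apart. By Gram–Schmidt orthogonalization, the points $(e_{1i},e_{2i})$ can be realized as an affine image of independent standard normal points $p_i\in\mathbb R^2$, with linear part tending to the identity in probability. For distinct pairs $\{i,j\}$ and $\{k,l\}$ we may assume $l\notin\{i,j\}$. Given the other points, the direction of $p_l-p_k$ has density at most $C(1+\|p_k\|)$. The two lines thus make an angle below $2T^{-5}$ with probability $O(T^{-5})$. A union bound over fewer than $T^4$ choices proves the claim.

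On these two events, the ties divide the circle into arcs of length at least $T^{-5}$, and the sorting permutation is constant on each open arc. At an endpoint, the sorting permutations are exactly those of the two adjacent arcs.

Suppose that $\vartheta$ is $\varepsilon$-bad. The absence of a strictly positive kernel, or the presence of a kernel, then persists on an arc whose closure contains $\vartheta$. The function $n\sqrt{2A(\cdot)}$ has Lipschitz constant at most $n(1+1/s)\le T^2$. So a subarc of length $T^{-5}$ consists of $(\varepsilon/2)$-bad angles, which is a contradiction. □

Evaluating the area turns this criterion into a bound on the trade-off coefficient. Let

$$
\lambda^*=\frac1{\sqrt{2\log\min\{n^2,T\}}},\qquad H_n=4\log n-3\log(4\log n)-\log(2\pi\kappa^2).
$$

**Corollary 1.** *Under the assumptions of Proposition 5, the following hold for all $\lambda\in(s,\infty]$ with probability tending to one.*

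(a) *$X_\lambda$ is efficient if $\lambda\le(1-\varepsilon)\lambda^*$, and dominated if $\lambda\ge(1+\varepsilon)\lambda^*$.*

(b) *If in addition $n=o(\sqrt T/\log T)$, then $X_\lambda$ is efficient if $\lambda^{-2}\ge H_n+\varepsilon$, and dominated if $\lambda^{-2}\le H_n-\varepsilon$.*

**Proof.** We have $A_z(b)=T^{-1}\int_b^\infty(\eta-b)N(\eta)\,d\eta$. Its normal counterpart is

$$
A_*(b)=\int_b^\infty(\eta-b)\bar\Phi(\eta)\,d\eta\sim\varphi(b)/b^3\qquad(b\to\infty).
$$

For regular $z$, integrating (7) up to $6\sqrt{\log T}$ gives

$$
|A_z(b)-A_*(b)|\le\delta A_*(b)+C_\delta T^{-1}\log^2T\quad\text{for all }b\ge0. \tag{16}
$$

With probability tending to one, $z(\vartheta)$ is regular at $T^5$ equally spaced angles. Since $\sqrt{2A_{z(\vartheta)}(b)}$ is at most 1 and is 1-Lipschitz in $\vartheta$, inequality (16) then holds at all angles.

For $b^2=H_n\pm\varepsilon$ we have $n^2A_*(b)\to\kappa e^{\mp\varepsilon/2}$. Part (b) follows from (16), Proposition 5 and the monotonicity of $A_z$.

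For part (a), let $M=\min\{n^2,T\}$ and $b=\nu/\lambda^*$ with $\nu>0$ fixed. Then $A_*(b)=M^{-\nu^2+o(1)}$. If $\nu<1$, inequality (16) gives $n^2A_z(b)\to\infty$. If $\nu>1$ and $n\le\sqrt T/\log^2T$, it gives $n^2A_z(b)\to0$. If $\nu>1$ and $n$ is larger, then $\log M\sim\log T$. In that case $A_z(b)=0$ at all angles with probability tending to one, because $\max_i(e_{1i}^2+e_{2i}^2)=(2+o_P(1))\log T$. □

Both sides of the threshold occur on the frontier when $s_0=o(\lambda^*)$. If $s_0$ stays bounded away from zero, then with probability tending to one the entire sample frontier is dominated. Under the normal law that generated the scenarios, by contrast, every portfolio on the population frontier is efficient.

The proof also shows that the largest standardized outcome $h$ of a frontier portfolio is $(1+o_P(1))\sqrt{2\log T}$. For $n=\lfloor T^\beta\rfloor$ with $0<\beta<1/2$, the critical trade-off therefore exceeds the guarantee $1/h$ by the asymptotic factor $1/\sqrt{2\beta}$. For large $n$ the guarantee is very accurate. Since $A_z(b)\ge(h-b)_+^2/(2T)$, Proposition 5 gives dominance as soon as

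$$
\frac1\lambda\le h-(1+\varepsilon)\frac{\sqrt{2\kappa T}}{n}.
$$

The same propositions cover two common variants of the model.

**Corollary 2.** *Let $R$ be as in Section 2, assume (2), and fix $\varepsilon\in(0,1)$.*

(a) *Add a riskless asset with return $r_0$, and let $\lambda$ be the largest sample Sharpe ratio. With probability tending to one, (3) holds for all risky portfolios on the line $\mu=r_0+\lambda\sigma$.*

(b) *Instead, prohibit short sales, and let $\lambda>0$ be nonrandom, possibly depending on $T$. With probability tending to one, the first implication in (3) holds for the maximizer of $\mu-\lambda\sigma$.*

**Proof.** (a) These portfolios share one standardization $z$, and the zero-cost space is $\operatorname{span}\{\lambda+z\}\oplus L$. By rotation invariance, given $\lambda$, the vector $z$ is uniform and $L$ is a uniform $(n-1)$-dimensional subspace of $\{\mathbf 1,z\}^\perp$. Bound (5) holds for $s=\lambda$ with probability tending to one, the degrees of freedom now being $n$ and $T-n$. Proposition 1 is unchanged. Apply Propositions 3 and 4 with $\vartheta=\pi/2$, writing $L=V_0\oplus\operatorname{span}\{u\}$. A kernel for the present market is also a kernel for (12).

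(b) The maximizer $X$ is unique, and its weights depend only on the sample means and covariances. Hence its standardization $z$ is uniform. Given $z$, the orthogonal complement $L$ of $\{\mathbf 1,z\}$ within the span of $\mathbf 1$ and the assets is uniform as well. Proposition 3 yields a positive, correctly ordered vector $m=1/\lambda-z-d$, with $d$ orthogonal to all assets. The first order optimality condition gives $\langle m,Y-X\rangle=\langle1/\lambda-z,Y-X\rangle\le0$ for every feasible $Y$. The first part of the proof of Proposition 1 now applies. □

## 7. Concluding remarks

The full area of the dispersion space is half the variance, so it determines the risk seen by the Markowitz model. We have shown that, for normal scenarios in the range (2), the part of this area beyond $\mu+\sigma/\lambda$ decides whether the model's solution survives the SSD test. The tolerated area is $\kappa\sigma^2/n^2$, whatever the means and covariances.

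The critical trade-off tends to zero as the market grows, but slowly. The limiting equation $n^2A_*(1/\lambda)=\kappa$ gives $\lambda\approx0.47$ for $n=100$ and $\lambda\approx0.29$ for $n=1000$, although we claim no finite-sample accuracy for these figures. The bound 1 of Ogryczak and Ruszczyński (1999) for the standard deviation of symmetric distributions is thus lost through sampling alone. Their bound 1 for semideviations holds for every distribution and is unaffected.

We have not proved a converse without short sales. Nonnormal returns and values of $n$ outside (2) also remain to be treated.

## Appendix A

### A.1. Properties of $\Psi$

Write $\psi=E\Psi$ and $\psi^\circ=E\Psi^\circ$. Let $\Pi$ be the projection on nondecreasing vectors, so that the maximizer in $\Psi(\theta)$ is $\hat d(\theta)=\Pi(\theta+g)-\theta$. We use the standard properties of $\Pi$ (Robertson et al., 1988) and two published results.

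The first is the bound of Zhang (2002, Theorem 2.2), in the form given by Chatterjee et al. (2015, formula (9)). For nondecreasing $\theta\in\mathbb R^k$,

$$
E\|\hat d(\theta)\|^2\le C\big(k^{1/3}(\theta_k-\theta_1)^{2/3}+\log(ek)\big). \tag{A.1}
$$

The second is the limit theorem of Brunk (1970). If $\theta_i=\tau i/k$ with $\tau>0$ fixed, and $y\in(0,1)$, then $k^{1/3}\hat d_{\lceil ky\rceil}$ converges in law to $(4\tau)^{1/3}Z$, where $Z$ has Chernoff's distribution. Global error limits for a fixed regression function are also known (Durot, 2007). Here we need them for a growing slope and an unbounded design.

*Monotonicity and concentration.* The constraints defining $D(\theta)$ are $d_i-d_{i+1}\le\theta_{i+1}-\theta_i$. Hence $\Psi$ and $\Psi^\circ$ depend on $\theta$ only through its gaps, and they are nondecreasing in each gap. Their gradient in $g$ is twice the maximizer, so the Gaussian Poincaré inequality gives

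$$
\operatorname{Var}\Psi\le4\psi,\qquad\operatorname{Var}\Psi^\circ\le4\psi^\circ. \tag{A.2}
$$

*Cutting.* If $\theta$ is cut into consecutive blocks $\theta^j$, then

$$
\sum_j\psi^\circ(\theta^j)\le\psi^\circ(\theta)\le\psi(\theta)\le\sum_j\psi(\theta^j),\qquad\psi(\theta)-\psi^\circ(\theta)\le C\log(ek). \tag{A.3}
$$

The chain follows by concatenating feasible vectors and by dropping constraints. For the last inequality, let $y=\Pi(\theta+g)$ and let $y^\circ$ be $y$ clipped to $[\theta_1,\theta_k]$. The residual $\theta+g-y$ sums to zero on each level set of $y$, so it is orthogonal to $y-y^\circ$. Since $\Psi=\|g\|^2-\|\theta+g-y\|^2$ and $y^\circ-\theta$ is feasible for $\Psi^\circ$, we get $\Psi-\Psi^\circ\le\|y-y^\circ\|^2$. The map $\Pi$ preserves coordinatewise order, so $\theta_1+\Pi g\le y\le\theta_k+\Pi g$. Thus $\|y-y^\circ\|\le\|\Pi g\|$, and (A.1) at $\theta=0$ applies.

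*Perturbation.* For nondecreasing $\theta,\theta'$ and $\Delta=\|\theta-\theta'\|$,

$$
\big|\sqrt{\psi(\theta)}-\sqrt{\psi(\theta')}\big|\le3\Delta. \tag{A.4}
$$

Indeed, $\hat d(\theta)+\theta-\theta'\in D(\theta')$. Taking expectations gives $\psi(\theta')\ge\psi(\theta)-2\Delta\sqrt{\psi(\theta)}-\Delta^2$, and the roles of $\theta$ and $\theta'$ can be exchanged.

*An integral formula.* We have

$$
\Psi(\tau\theta)/\tau=\max_{d\in D(\theta)}\{2\langle g,d\rangle-\tau\|d\|^2\}.
$$

This function of $\tau$ has derivative $-\tau^{-2}\|\hat d(\tau\theta)\|^2$. It tends to $0$ at infinity because $\Psi\le\|g\|^2$. Hence

$$
\psi(\theta)=\int_1^\infty E\|\hat d(\tau\theta)\|^2\,\tau^{-2}\,d\tau. \tag{A.5}
$$

In particular, the bound (A.1) holds also for $\psi(\theta)$.

*Arithmetic progressions.* Let $f(k,\beta)=\psi(\beta,2\beta,\dots,k\beta)$. We show that, uniformly in $k$ and $\beta$,

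$$
f(k,\beta)=kq(\beta)+O(\log(ek)),\qquad\text{where }q(\beta)\sim\gamma\beta^{2/3}\text{ as }\beta\to0. \tag{A.6}
$$

By (A.3), $f$ is subadditive in $k$, so $q(\beta)=\lim_kf(k,\beta)/k$ exists and $f\ge kq$. Also $f(jk,\beta)\ge j\,(f(k,\beta)-C\log(ek))$. Letting $j\to\infty$ proves the first assertion.

To identify $q$, take $\theta_i=\tau i/k$ and $p=\min\{\lceil k^{2/3}\rceil,k-i\}$. The min–max formula for $\Pi$ gives

$$
\hat d_i\le\frac{\tau p}k+\max_{j\le i}\frac{g_j+\dots+g_{i+p}}{i+p-j+1}.
$$

These averages form a reversed martingale. By Doob's inequality, their maximum has $L^4$ norm at most $C/\sqrt{p+1}$. Together with the symmetric lower bound, this gives

$$
(E\hat d_i^{\,4})^{1/4}\le C_\tau\big(k^{-1/3}+\min\{i,k+1-i\}^{-1/2}\big).
$$

Indices within $k^{2/3}$ of an end therefore contribute $O(\log k)$ to $E\|\hat d\|^2$. For the other indices, $k^{2/3}\hat d_i^{\,2}$ is bounded in $L^2$. Brunk's theorem and bounded convergence yield $k^{-1/3}E\|\hat d\|^2\to(4\tau)^{2/3}v$.

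By (A.1), dominated convergence applies in (A.5), and

$$
k^{-1/3}f(k,1/k)\to4^{2/3}v\int_1^\infty\tau^{-4/3}\,d\tau=\gamma .
$$

Thus $q(1/k)\sim\gamma k^{-2/3}$. Since $q$ is nondecreasing, (A.6) follows.

### A.2. Proof of Proposition 2

All the quantities are nondecreasing in $x$, and their limits are continuous. It is therefore enough to consider a fixed $x$. By (A.2), it is enough to prove convergence of the expectations. Put $t=t_x$, so that $t^{2/3}T^{1/3}=xn$.

Cut $z_{[-\ell,\ell]}$ into blocks of length

$$
k=\big\lceil(T/n)\log^{3/2}T\big\rceil
$$

and one shorter remainder. By (2), $k=o(T)$. The remainder contributes $O(t^{2/3}k^{1/3}+\log T)=o(n)$, by the bound (A.1) for $\psi$.

Consider a full block starting at index $i$, and let $\beta=t/(T\varphi(z_i))$. This number is of order $(n/T)^{3/2}$. By (6), $U$ varies by $o(1)$ on the block. Hence the gaps of $tz$ lie between $\beta_-T(U_{j+1}-U_j)$ and $\beta_+T(U_{j+1}-U_j)$, where $\beta_\pm=(1+o(1))\beta$ uniformly over the blocks.

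Again by (6), the squared distance from the block of $\beta_\pm TU$ to an arithmetic progression with step $\beta_\pm$ is at most

$$
C\beta^2k^2\log T=O\big((n/T)\log^4T\big)=O(\log T).
$$

On the other hand, $k\beta^{2/3}$ is of order $\log^{3/2}T$. Monotonicity in the gaps, (A.4) and (A.6) now show that $\psi$ of the block of $tz$ equals

$$
(1+o(1))\gamma k\beta^{2/3}=(1+o(1))\,\gamma xn\,\frac kT\,\varphi(z_i)^{-2/3}.
$$

By the last inequality in (A.3), the same is true of $\psi^\circ$. Since $\Phi(z_i)=i/T+o(1)$ uniformly, summing over the blocks gives a Riemann sum for $\int_{-\ell}^\ell\varphi^{-2/3}\,d\Phi$. By (A.3), both $\psi(tz_{[-\ell,\ell]})/n$ and $\psi^\circ(tz_{[-\ell,\ell]})/n$ tend to $\gamma x\int_{-\ell}^\ell\varphi^{1/3}$. This proves P1.

For P2, let $\ell$ be a positive integer, and take any block of $z$ lying in $(\ell,\infty)$ or in $(-\infty,-\ell)$. Cut it at the integers. There are $O(\sqrt{\log T})$ pieces. By (7), the piece at distance $j$ from the origin has at most $C(Te^{-j^2/2}+\log T)$ coordinates. By (A.3) and the bound (A.1) for $\psi$, the value of $\psi$ on the corresponding block of $tz$ is at most

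$$
Cxn\sum_{j\ge\ell}e^{-j^2/6}+Ct^{2/3}\log^{5/6}T+C\log^{3/2}T .
$$

The last two terms are $o(n)$, and the sum tends to $0$ as $\ell\to\infty$. This proves that $\psi(tz_{(b,\infty)})=o(n)$ when $b\to\infty$.

Finally, for $b>\ell$, inequalities (A.3) give

$$
\psi^\circ(tz_{[-\ell,\ell]})\le\psi(tz_{(-\infty,b]})\le\psi(tz_{(-\infty,-\ell)})+\psi(tz_{[-\ell,\ell]})+\psi(tz_{(\ell,b]}).
$$

Divide by $n$, let $T\to\infty$, and then let $\ell\to\infty$. Both bounds tend to $\Gamma x$. □

## References

Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A., 2014. Living on the edge: Phase transitions in convex programs with random data. Information and Inference 3, 224–294.

Brunk, H.D., 1970. Estimation of isotonic regression. In: Puri, M.L. (Ed.), Nonparametric Techniques in Statistical Inference. Cambridge University Press, pp. 177–197.

Černý, A., 2020. Semimartingale theory of monotone mean–variance portfolio allocation. Mathematical Finance 30, 1168–1178.

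Chatterjee, S., 2014. A new perspective on least squares under convex constraint. Annals of Statistics 42, 2340–2381.

Chatterjee, S., Guntuboyina, A., Sen, B., 2015. On risk bounds in isotonic and other shape restricted regression problems. Annals of Statistics 43, 1774–1800.

Durot, C., 2007. On the $L_p$-error of monotonicity constrained estimators. Annals of Statistics 35, 1080–1104.

Dybvig, P.H., Ingersoll, J.E., 1982. Mean-variance theory in complete markets. Journal of Business 55, 233–251.

Dybvig, P.H., Ross, S.A., 1982. Portfolio efficient sets. Econometrica 50, 1525–1546.

Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics 50, 265–289.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317. Springer, pp. 84–106.

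Groeneboom, P., Wellner, J.A., 2001. Computing Chernoff's distribution. Journal of Computational and Graphical Statistics 10, 388–400.

Kan, R., Smith, D.R., 2008. The distribution of the sample minimum-variance frontier. Management Science 54, 1364–1380.

Kuosmanen, T., 2004. Efficient diversification according to stochastic dominance criteria. Management Science 50, 1390–1406.

Maccheroni, F., Marinacci, M., Rustichini, A., Taboga, M., 2009. Portfolio selection with monotone mean-variance preferences. Mathematical Finance 19, 487–521.

Ogryczak, W., Ruszczyński, A., 1999. From stochastic dominance to mean-risk models: Semideviations as risk measures. European Journal of Operational Research 116, 33–50.

Ogryczak, W., Ruszczyński, A., 2002. Dual stochastic dominance and related mean-risk models. SIAM Journal on Optimization 13, 60–78.

Porter, R.B., Gaumnitz, J.E., 1972. Stochastic dominance versus mean–variance portfolio analysis. American Economic Review 62, 438–446.

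Post, T., 2003. Empirical tests for stochastic dominance efficiency. Journal of Finance 58, 1905–1931.

Prüser, A., Kondor, I., Engel, A., 2021. Aspects of a phase transition in high-dimensional random geometry. arXiv:2105.04395.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, Chichester.

Zhang, C.-H., 2002. Risk bounds in isotonic regression. Annals of Statistics 30, 528–555.
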